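\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\pr{\mathrm{pr}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\trans{^{\rm T}}
\def\calD{{\cal D}}
\def\calT{{\cal T}}
\def\calR{{\cal R}}
\def\calJ{{\cal J}}
\allowdisplaybreaks

\begin{document}
\title{Sharp Efficiency Bounds and Rate-Free Inference for the Complier
General Causal Effect without Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a randomized trial with one-sided noncompliance, there are often covariate
or outcome values that occur only among nevertakers. Tang, Ma and Zhao (2025)
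estimate the complier general causal effect (CGCE) with the usual efficient
variance, assuming only that the nuisance estimators are $L_2$-consistent. We
show that when such values exist, one can do better under the same rate-free
condition, by an arbitrarily large factor and without knowing where the values
lie. We first derive the efficiency bounds of the model without positivity. The
bounds for regular estimators, lower confidence limits and upper confidence
limits are in general three different numbers. We then construct an estimator
that is asymptotically normal and at least as precise as the existing one,
uniformly in the distribution, and that attains the first bound. We also
construct uniformly valid confidence limits that attain the other two bounds
within any prescribed factor $1+\epsilon$. Attainment requires a qualitative
condition on the support of the compliers, and no rate of convergence. We prove
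that the support condition cannot be dropped for the estimator, and that
$\epsilon$ cannot be set to zero for the limits.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many randomized controlled trials (RCTs), the investigator can withhold a
treatment but can only offer it. Noncompliance is then one-sided, and the
population consists of compliers and nevertakers. These two groups need not
overlap fully. A lender may refuse every applicant with a certain profile, under
a rule that the analyst does not know. A training program may be declined by
everyone who would earn a high wage without it. Such subjects contribute nothing
to a complier effect, but they add noise to its usual estimators.

The complier average causal effect (CACE) was identified by \cite{IA94}.
Efficiency bounds with covariates were derived by \cite{F07} and, for general
moment conditions, by \cite{HN10}. \cite{TMZ25}, henceforth TMZ, introduced the
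complier general causal effect (CGCE), which includes average and quantile
effects. Their main result, Theorem~2 of that paper, states that a cross-fitted
estimator $\wh\tau$ is asymptotically linear with the usual efficient influence
function $\phi$ whenever its nuisance estimators are $L_2$-consistent. For
average effects under full compliance, related rate-free results are in
\cite{WDTT16} and \cite{SMDW23}. The variance $\sigma^2=E\phi^2$ is the bound
that results when the causal model is treated as placing no local restriction on
the outcome distributions. Recent work on complier estimands, such as
\cite{CC26}, also calculates efficiency in this way.

The model does impose a restriction: the implied distribution of the compliers
must be nonnegative \citep{BP97,IR97,K15}. \cite{IR97} and \cite{CSTT09} used it
to improve likelihood-based estimators of the CACE. Closest to our point
estimator is the proposal of \cite{HL23}, who reduce the variance by discarding
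those of finitely many covariate groups in which a test finds no compliers.
\cite{CS21} and \cite{AGS24} weight subjects by their compliance probability,
which in general changes the estimand. The abstract theory of one-sided
confidence limits when the scores form a cone is due to \cite{PW82} and
\cite{R00}. For finitely many given inequalities, \cite{MS09} obtain more precise
estimators and \cite{KM25} obtain shorter intervals. Our problem has a continuum
of inequalities, and the set on which they bind is unknown. We are not aware of
earlier results that identify the resulting bounds for complier effects or attain
them.

In this paper, we strengthen the theorem of TMZ in two ways, keeping its
rate-free condition. First, let $q(x)$ be the probability of compliance given the
covariates. We show that the efficient influence function is
$\phi\,1\{q(X)>0\}$, and we construct an estimator that has it. The estimator is
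asymptotically normal and at least as precise as $\wh\tau$ along arbitrary
sequences of distributions satisfying our assumptions. The gain is therefore not
a case of superefficiency. It is possible because compliers are observed in the
treatment arm, so their absence from a region can be certified to order $n^{-1}$.

Second, we show that Wald limits are not optimal, even for constant $q$, when
some control outcomes occur only among nevertakers. The optimal lower and upper
limits have standard deviations $\sigma_-$ and $\sigma_+$ given by two asymmetric
least squares problems. We construct uniformly valid limits that attain them
within a factor $1+\epsilon$. The same construction gives a point estimator that
dominates $\wh\tau$. When compliers can take every covariate and outcome value,
all three bounds equal $\sigma^2$, and our procedures agree to first order with
those of TMZ.

The paper is organized as follows. Section~\ref{sec:setup} gives the setting, and
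Section~\ref{sec:bounds} derives the bounds. The estimator and the confidence
limits are studied in Sections~\ref{sec:est} and~\ref{sec:ci}.
Section~\ref{sec:num} evaluates the gains in two examples, and
Section~\ref{sec:disc} concludes. The proofs are in the Supplement.

\section{Problem Setup}\label{sec:setup}

\subsection{One-sided noncompliance}

Let $X\in\mathbb R^d$ be the covariates, $Z$ the binary assignment, $W$ the
indicator of being a complier, and $Y_1,Y_0\in\mathbb R$ the potential outcomes.
The treatment received is $T=ZW$, and the outcome is $Y=TY_1+(1-T)Y_0$. We
observe $n$ independent copies $O_i$ of $O=(X,Z,T,Y)$, whose law is $P$. Define
\[
q(x)=\pr(W=1\mid X=x),\qquad \pi(x,y)=\pr(W=1\mid X=x,Y_0=y).
\]
By \emph{positivity} we mean that $\pi(X,Y_0)>0$ almost surely, which implies
$q(X)>0$. We assume neither property.

Given a vector function $u$, let $\tau_k\in\Theta$ solve
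$\Psi_k(\theta)\equiv E\{Wu(Y_k,\theta)\}=0$, for $k=0,1$. The CGCE is
$\tau_1-\tau_0$. We work with an arbitrary fixed contrast
$\tau=e\trans(\tau_1-\tau_0)$. The choice $u(y,\theta)=y-\theta$ gives the CACE,
and $u(y,\theta)=1(y\le\theta)-\kappa$ gives the effect on the $\kappa$-quantile.

\subsection{Assumptions and notation}

We write $\|\cdot\|$ for the $L_2(P)$-norm and $Pf=\int f\,dP$, where a
data-dependent $f$ is held fixed.

\begin{assumption}\label{as:rct}
$Z$ is independent of $(W,Y_1,Y_0)$ given $X$. The function
$p(x)=\pr(Z=1\mid X=x)$ is known, and $\eta\le p\le1-\eta$ for some $\eta>0$.
\end{assumption}

\begin{assumption}\label{as:reg}
For $k=0,1$, $\tau_k$ is interior to $\Theta$, and $\Psi_k$ is bounded away from
zero outside each neighborhood of $\tau_k$. The map $\Psi_k$ is differentiable at
$\tau_k$, with nonsingular derivative $A_k^{-1}$. The maps
$\theta\mapsto Wu(Y_1,\theta)$ and $\theta\mapsto u(Y_0,\theta)$ from $\Theta$ to
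$L_2$ are bounded and continuous.
\end{assumption}

Let $H=Z/p(X)-(1-Z)/\{1-p(X)\}$. A nevertaker has the same $(T,Y)$ in both arms.
Hence, for every integrable $g$,
\begin{equation}\label{eq:id}
E\{Hg(X,T,Y)\mid X\}=E[W\{g(X,1,Y_1)-g(X,0,Y_0)\}\mid X].
\end{equation}
Put $R(k,y)=e\trans A_ku(y,\tau_k)$ and $R=R(T,Y)$. The influence function of TMZ
can be written as
\begin{equation}\label{eq:phi}
\begin{split}
\phi&=-H\{R-m(X)\},\\
m(X)&=\{1-p(X)\}E(R\mid X,Z=1)+p(X)E(R\mid X,Z=0).
\end{split}
\end{equation}
Note that $E[H^2\{R-m(X)\}\mid X]=0$. Let $\sigma^2=P\phi^2$. To exclude
degenerate limits, we suppose throughout that
$v\equiv E[W\var\{R(1,Y_1)\mid X,W=1\}]>0$.

As in TMZ, the sample is divided into two halves. For a subject $i$ in either
half, let $\wh\phi_i=-H_i\{\wh R(T_i,Y_i)-\wh m(X_i)\}$, where $\wh R$ and $\wh m$
are fitted on the other half by any method. To express uniformity, we allow $P$,
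and hence $\tau$ and $\phi$, to depend on $n$, with $p$ fixed.

\begin{assumption}\label{as:fit}
Along the sequence $P=P_n$:
(i) $R^2$ is uniformly integrable and $v$ is bounded away from zero;
(ii) $\|\wh R-R\|+\|\wh m-m\|=o_p(1)$ for both halves;
(iii) the initial estimator satisfies
$n^{1/2}(\wh\tau-\tau)=n^{-1/2}\sum_{i=1}^n\phi(O_i)+o_p(1)$.
\end{assumption}

Part (ii) is the rate-free condition of TMZ, stated for the fits that are
actually used, and part (iii) is the conclusion of their theorem. A statement
that holds along every such sequence holds uniformly over any class of laws on
which (i)--(iii) hold uniformly.

Part (iii) does not need positivity. To see this at a fixed law, take
$\wh R(k,y)=e\trans\wh A_ku(y,\wt\tau_k)$, where $\wh A_k$ is consistent and
$\wt\tau_k$ is root-$n$ consistent, for example the simple estimator of TMZ. Let
$\wt\tau=e\trans(\wt\tau_1-\wt\tau_0)$. By \eqref{eq:id},
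\[
P\wh\phi=-e\trans\{\wh A_1\Psi_1(\wt\tau_1)-\wh A_0\Psi_0(\wt\tau_0)\}
=\tau-\wt\tau+o_p(n^{-1/2}).
\]
Part (ii) and Chebyshev's inequality in each half then give (iii) for the
cross-fitted average of $\wt\tau+\wh\phi_i$.

\section{Model Constraint and Efficiency Bounds}\label{sec:bounds}

A law of $O$ with $T\le Z$ and $\pr(Z=1\mid X)=p(X)$ is compatible with
Assumption~\ref{as:rct} if and only if
\begin{equation}\label{eq:constraint}
\pr(Y\in\cdot\mid X,Z=0)\ \ge\ \pr(Y\in\cdot\,,T=0\mid X,Z=1).
\end{equation}
Indeed, the difference has total mass $\pr(T=1\mid X,Z=1)$, and it must serve as
$\pr(Y_0\in\cdot\,,W=1\mid X)$. The constraint binds where $\pi=0$. Let
\[
\calD=\{T=0,\ \pi(X,Y)=0\}
\]
be the event that the observation could not have come from a complier. Define the
random functions $\ell_-(w)=\min(w,0)$ and $\ell_+(w)=\max(w,0)$ on $\calD$, and
$\ell_\pm(w)=w$ off $\calD$. Set
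\begin{equation}\label{eq:bounds}
\phi_\circ=\phi\,1\{q(X)>0\},\qquad \sigma_\circ^2=P\phi_\circ^2,\qquad
\sigma_\pm^2=\inf_aE\big[H^2\ell_\pm\{R-a(X)\}^2\big],
\end{equation}
where the infimum is over measurable functions. Take $a=m$ where $q>0$, and let
$a\to\pm\infty$ where $q=0$. This gives
\begin{equation}\label{eq:order}
v\le\sigma_\pm^2\le\sigma_\circ^2\le\sigma^2,\qquad
\sigma_-^2+\sigma_+^2\le2\sigma_\circ^2-P(\phi_\circ^21_\calD),
\end{equation}
where the lower bound $v$ comes from the subjects with $T=1$. In particular,
$\min(\sigma_-,\sigma_+)<\sigma$ unless $\phi$ vanishes on $\calD$.

In Supplement S1 we construct a convex cone $\calT$ of bounded scores $s$ such
that $P_{t,s}=(1+ts)P$ belongs to the model for all small $t\ge0$. We call
$P_{h/\sqrt n,s}$, with $h\ge0$ and $s\in\calT$, a \emph{local path}. Fix
$\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{th:bound}
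Let Assumptions~\ref{as:rct} and~\ref{as:reg} hold at a fixed law $P$.
\begin{itemize}
\item[(a)] If an estimator of $\tau$ is regular along the local paths, then its
limit law is the convolution of $N(0,\sigma_\circ^2)$ with another law.
\item[(b)] If a lower confidence limit $L_n$ satisfies
$\limsup\pr\{L_n>\tau(P_n)\}\le\alpha$ along every local path $P_n$, then under
$P$, for every $c>0$,
\begin{equation}\label{eq:envelope}
\limsup_{n\to\infty}\pr\{n^{1/2}(\tau-L_n)\le c\}\le\Phi(c/\sigma_--z_\alpha).
\end{equation}
The analogous bound for upper limits holds with $\sigma_+$.
\end{itemize}
\end{theorem}

For the Wald limit based on $\wh\tau$, the probability in \eqref{eq:envelope}
tends to $\Phi(c/\sigma-z_\alpha)$. Thus $\sigma_-/\sigma$ is the best possible
reduction in scale. To attain the bounds, we use the following conditions.
\begin{itemize}
\item[(C1)] $q(X)>0$ almost surely on the event that $X$ lies in the support of
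the law of $X$ given $W=1$.
\item[(C2)] $\pi(X,Y_0)>0$ almost surely on the event that $(X,Y_0)$ lies in the
support of the law of $(X,Y_0)$ given $W=1$.
\end{itemize}
Both hold under positivity. They also hold whenever the boundary of $\{q>0\}$,
respectively of $\{\pi>0\}$, has probability zero. They involve no smoothness,
and $q$ and $\pi$ may approach zero at any speed.

\section{Efficient Estimation of CGCE}\label{sec:est}

Since $\sigma_\circ^2$ omits the subjects with $q(X)=0$, we would like to discard
them. Thresholding an $L_2$-consistent estimate of $q$ is not safe. It may discard
a fraction of the compliers that is much larger than $n^{-1/2}$, and so cause
bias. We instead let the observed compliers determine the threshold.

Call the first $n_0$ subjects the \emph{pilot}, where $n_0\to\infty$ and
$n_0/n\to0$. From the pilot, construct any real function $S(x)$ that is meant to
be large where compliers are absent. Define
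\begin{equation}\label{eq:N}
\wh N=\Big\{x:\ S(x)>\max_{i>n_0,\,T_i=1}S(X_i)\Big\},
\end{equation}
with $\max\emptyset=-\infty$, and
\[
\wh\tau_\circ=\wh\tau-\frac1n\sum_{i>n_0}1(X_i\in\wh N)\wh\phi_i,\qquad
\wh\sigma_\circ^2=\frac1n\sum_{i>n_0}1(X_i\notin\wh N)\wh\phi_i^2 .
\]
One choice of $S$ is minus an estimate of $q$. Another is the
\emph{nearest-complier score}
\[
S(x)=\min_{i\le n_0,\,T_i=1}\varrho(x,X_i),\qquad
\varrho(x,x')=\max_{l\le d}|\arctan x_l-\arctan x'_l|,
\]
with $S=0$ if the pilot has no treated subject. With this score, the complement
of $\wh N$ is the support estimator of \cite{DW80}, with a tolerance limit of
\cite{W41} as its radius.

\begin{theorem}\label{th:est}
Let Assumptions~\ref{as:rct}--\ref{as:fit} hold.
\begin{itemize}
\item[(a)] For any score $S$ and along any sequence $P_n$,
\[
n^{1/2}(\wh\tau_\circ-\tau)/\wh\sigma_\circ\to N(0,1)\ \text{in distribution},
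\qquad \wh\sigma_\circ^2=\sigma^2-P\{\phi^21(X\in\wh N)\}+o_p(1).
\]
Moreover, for every $c>0$,
\begin{equation}\label{eq:dom}
\pr(n^{1/2}|\wh\tau_\circ-\tau|\le c)\ge\pr(n^{1/2}|\wh\tau-\tau|\le c)-o(1).
\end{equation}
\item[(b)] With the nearest-complier score, at every fixed law satisfying (C1),
\begin{equation}\label{eq:eff}
n^{1/2}(\wh\tau_\circ-\tau)=n^{-1/2}\sum_{i=1}^n\phi_\circ(O_i)+o_p(1),
\end{equation}
and $\wh\sigma_\circ\to\sigma_\circ$ in probability. The estimator is regular and
attains the bound of Theorem~\ref{th:bound}(a).
\end{itemize}
\end{theorem}

The proof is in Supplement S3. If $q(X)>0$ almost surely, then (C1) holds and
\eqref{eq:eff} is the expansion of TMZ. In general the variance falls by
\[
\sigma^2-\sigma_\circ^2
=E\left[1\{q(X)=0\}\frac{\var\{R(0,Y_0)\mid X\}}{p(X)\{1-p(X)\}}\right].
\]
Since $\wh N$ does not depend on $e$ or $u$, the same set serves for all
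components of the CGCE.

\begin{remark}[Why the gain has no cost]
Whatever the score and the law, the expected probability of being a complier in
$\wh N$ is at most $1/\{\eta(n-n_0+1)\}$. The order $n^{-1}$ makes the bias
negligible under second moments alone. In particular, part (a) covers sequences
in which a subgroup complies with probability of order $n^{-1/2}$ or $n^{-1}$,
with no restriction on effect heterogeneity.
\end{remark}

\section{Efficient Confidence Limits for CGCE}\label{sec:ci}

\subsection{One-sided control variates}

We never observe $Y_0$ for a known complier, so the device of
Section~\ref{sec:est} cannot certify that $\pi=0$. The sign in
\eqref{eq:constraint} can still be used. For bounded functions $a(x)$ and
$b(x,y)\ge0$, let
\begin{equation}\label{eq:psi}
\psi_{a,b}=-H\{(1-T)b(X,Y)-a(X)\},\qquad\text{so that}\quad
P\psi_{a,b}=E\{Wb(X,Y_0)\}\ge0
\end{equation}
by \eqref{eq:id}. Subtracting the sample mean of $\psi_{a,b}$ from $\wh\tau$ can
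only introduce downward bias, which does not harm the coverage of a lower limit.
If $b$ vanishes on the support of the compliers, there is no bias, and the
variance may fall. We treat lower limits. Upper limits follow on replacing $e$ by
$-e$, which exchanges $\sigma_-$ and $\sigma_+$.

\subsection{The confidence limit $\wh L$}

By a step function we mean a finite rational combination of indicators of bounded
half-open boxes with rational corners. Enumerate all pairs $(a_j,b_j)$ of step
functions with $b_j\ge0$. Start with $(a_1,b_1)=(0,0)$, and repeat this pair as
needed so that $|a_j|,|b_j|\le j$. Write $\psi_j=\psi_{a_j,b_j}$.

Run the cross-fitting procedure on the pilot alone, to obtain values $\wt\phi_i$
for $i\le n_0$. Fix $\epsilon>0$ and define
\[
\calJ=\Big\{j\le\log n_0:\ \frac1{n_0}\sum_{i\le n_0}\psi_j(O_i)\le n_0^{-1/4}\Big\},
\qquad Q_j=\Big[\frac1{n_0}\sum_{i\le n_0}\{\wt\phi_i-\psi_j(O_i)\}^2\Big]^{1/2},
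\]
\begin{equation}\label{eq:select}
\wh\jmath=\min\Big\{j\in\calJ:\ Q_j\le(1+\epsilon)\min_{l\in\calJ}Q_l\Big\}.
\end{equation}
The set $\calJ$ collects the inequalities that appear to bind, as in the moment
selection of \cite{AS10}. Some of its members may have a bias much larger than
$n^{-1/2}$. For this reason we take the first nearly optimal member instead of
the minimizer. Under (C2), the selected index then stays bounded in probability,
and so the selected inequality binds exactly with probability tending to one.

Let $\psi=\psi_{\wh\jmath}$. Over the subjects $i>n_0$, let $\bar\psi$ be the mean
of $\psi(O_i)$, and let $\wh\omega$ be the standard deviation of
$\wh\phi_i-\psi(O_i)$. The proposed limit is
\[
\wh L=\wh\tau-\bar\psi-z_\alpha\wh\omega/n^{1/2}.
\]

\begin{theorem}\label{th:ci}
Let Assumptions~\ref{as:rct}--\ref{as:fit} hold.
\begin{itemize}
\item[(a)] Along any sequence $P_n$, $\limsup\pr(\wh L>\tau)\le\alpha$. The same
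holds along the local paths at any fixed law satisfying the assumptions.
\item[(b)] At every fixed law satisfying (C2), and for every $c\ge0$,
\[
\liminf_{n\to\infty}\pr\{n^{1/2}(\tau-\wh L)\le c\}\ge\Phi(c/\bar\sigma-z_\alpha),
\qquad \bar\sigma=\min\{\sigma,(1+\epsilon)\sigma_-\}.
\]
\end{itemize}
\end{theorem}

The proof is in Supplement S4. At each law satisfying (C2), the limit $\wh L$ is
thus asymptotically at least as accurate as the Wald limit, and it is within a
factor $1+\epsilon$ of the bound \eqref{eq:envelope}.

\begin{remark}[Uniformity]
Coverage is uniform, but part (b) is pointwise. If compliers are present in a
region but too rare for the pilot to detect, $\wh L$ can be more conservative
than the Wald limit. To bound this loss, take the larger of $\wh L$ at level
$\alpha-\alpha'$ and the Wald limit at a small level $\alpha'$. This limit is
valid by Bonferroni's inequality, and it falls below $\tau$ by at most
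$O_p(n^{-1/2})$ uniformly.
\end{remark}

\subsection{Discussions on $\wh\tau$, $\wh\tau_\circ$ and $\wh L$}

The selected $\psi$ also improves the point estimator, even when $q$ is bounded
away from zero. We truncate as \cite{MS09} do for a given inequality. Let
$\wh\beta$ be the least squares slope, with an intercept, of $\wh\phi_i$ on
$\psi(O_i)$ over $i>n_0$. Set $\wh\beta=0$ if this slope is undefined, or if the
pilot variance of $\psi$ is below $1/\log n_0$. Define
$\check\tau=\wh\tau-\wh\beta\min(\bar\psi,0)$.

\begin{corollary}\label{cor:dom}
Under Assumptions~\ref{as:rct}--\ref{as:fit}, inequality \eqref{eq:dom} holds for
$\check\tau$ along any sequence $P_n$. At a fixed law satisfying (C2), every
subsequential limit law of $n^{1/2}(\check\tau-\tau)$ has second moment at most
$(\sigma^2+\bar\sigma^2)/2$.
\end{corollary}

Suppose that (C2) holds and $P(\phi^21_\calD)>0$. By \eqref{eq:order}, either
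$\check\tau$ or its counterpart for $-e$ strictly improves on $\wh\tau$, provided
$\epsilon$ is small. Unlike $\wh\tau_\circ$, this estimator is in general not
regular.

Our last result shows that the restrictions in Theorems~\ref{th:est}(b)
and~\ref{th:ci}(b) are not peculiar to our constructions.

\begin{proposition}\label{pro:limits}
Consider the CACE with $p=1/2$ and outcomes in $[-2,2]$.
\begin{itemize}
\item[(a)] No estimator satisfies \eqref{eq:eff} at every law with $X$ uniform on
$[0,1]$. Hence (C1) cannot be dropped.
\item[(b)] No lower limit is, at every law satisfying (C2), both valid along the
local paths and such that the probability in \eqref{eq:envelope} converges to the
bound for all $c>0$. Hence $1+\epsilon$ cannot be replaced by $1$.
\end{itemize}
\end{proposition}

\section{Numerical Illustration}\label{sec:num}

We evaluate the bounds exactly in two examples, both for the CACE with $p=1/2$.
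In the first, $Y_1$ and $Y_0$ are independent of $(X,W)$ and have a common
variance. Then $E(\phi^2\mid X)$ is constant, so
$\sigma_\circ^2=\pr\{q(X)>0\}\,\sigma^2$. If half of the population is ineligible
under an unknown rule satisfying (C1), then $\wh\tau_\circ$ asymptotically needs
half as many subjects as $\wh\tau$.

The second example has no covariates, and $\pr(W=1)=\rho$. Compliers have $Y_0=0$
and $Y_1=\pm1$, and nevertakers have $Y_0=\pm1$, with equally likely signs. Here
$R=-Y/\rho$ and $\sigma_\circ^2=\sigma^2=(4-2\rho)/\rho^2$. Substituting
$a=-w/\rho$ in \eqref{eq:bounds}, and using symmetry, gives
\[
\sigma_\pm^2=\min_{0\le w\le1}\frac4{\rho^2}
\Big\{\frac\rho2+\rho w^2+\frac{1-\rho}2(1-w)^2\Big\}
=\frac{2(3-\rho)}{\rho(1+\rho)} .
\]
The optimal limits therefore scale as $(n\rho)^{-1/2}$, as they would if
compliance were observed for everyone. The Wald limits scale as
$(n\rho^2)^{-1/2}$. Table~\ref{tab:ex} gives some values.

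\begin{table}[htbp]
\centering
\caption{Bounds in the second example.}\label{tab:ex}
\begin{tabular}{lrrrr}
\toprule
$\rho$ & 0.5 & 0.2 & 0.1 & 0.05\\
\midrule
$\sigma^2$ & 12.0 & 90.0 & 380.0 & 1560.0\\
$\sigma_\pm^2$ & 6.7 & 23.3 & 52.7 & 112.4\\
$\sigma_\pm/\sigma$ & 0.75 & 0.51 & 0.37 & 0.27\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

The usual efficiency bound for the CGCE can be improved when some covariate or
outcome values belong only to nevertakers. Such covariate values lower the bound
for regular estimation. Such outcome values lower the bounds for confidence
limits further. Both gains are available under $L_2$-consistency of the nuisance
estimators, with no rates.

Our results are asymptotic, and we have not studied finite-sample performance.
The enumeration in Section~\ref{sec:ci} was chosen for generality, and it may need
very large samples. Theorem~\ref{th:ci}(a) uses only that $(a,b)$ is chosen from
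the pilot, is bounded by $\log n$, and has $b\ge0$. A flexible learner can
therefore replace the enumeration without affecting coverage. Two-sided
noncompliance needs different ideas, since Theorem~\ref{th:est} relies on
observing individual compliers.

\section*{Supplement}

\subsection*{S1\quad The tangent cone}

Let $\calR$ be the set of bounded functions $r(O)$ with three properties: $r=0$
when $q(X)=0$; $E(H^2r\mid X)=0$; and, for some $\delta>0$, $r\le0$ on
$\{T=0,\ \pi(X,Y)<\delta\}$. Define $\calT=\{Hr-P(Hr):r\in\calR\}$. Both sets are
convex cones.

We first describe the minimizer in \eqref{eq:bounds}. For almost every $x$ with
$q(x)>0$, the function $a\mapsto E\{H^2\ell_-(R-a)^2\mid X=x\}$ is finite and
continuously differentiable. It is strictly convex and coercive because of the
subjects with $T=1$. Its unique minimizer $a_*(x)$ is measurable. Put
$r_*=\ell_-\{R-a_*(X)\}$ if $q(X)>0$, and $r_*=0$ otherwise. The first-order
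condition is $E(H^2r_*\mid X)=0$. Where $q=0$, the event $\calD$ is certain and
the conditional infimum is zero. Conditioning on $X$ and using
$w\ell_-(w)=\ell_-(w)^2$, we obtain
\begin{equation}\label{eq:rstar}
\|Hr_*\|^2=\sigma_-^2,\qquad -P(\phi Hr_*)=E\{H^2r_*(R-m)\}=\sigma_-^2 .
\end{equation}

\begin{lemma}\label{lem:cone}
Let Assumptions~\ref{as:rct} and~\ref{as:reg} hold.
\begin{itemize}
\item[(a)] For $s\in\calT$ and small $t\ge0$, $P_{t,s}$ belongs to the model, and
$\tau(P_{t,s})=\tau+tP(\phi s)+o(t)$. Also, $P(\phi s)=P(\phi_\circ s)$.
\item[(b)] $\phi_\circ$ belongs to the closed linear span of $\calT$.
\item[(c)] For every $\sigma'<\sigma_-$, some $s\in\calT$ has $\|s\|=1$ and
$-P(\phi s)>\sigma'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $s=Hr-P(Hr)$. Then $E(Hs\mid X)=0$, which says that $E(s\mid X,Z)$ does
not depend on $Z$. Hence $P_{t,s}$ has assignment probability $p$. Let $s_z(x,y)$
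be the value of $s$ at $Z=z$ and $T=0$. For $P_{t,s}$, constraint
\eqref{eq:constraint} reads
\[
1+ts_0(x,y)\ge\{1-\pi(x,y)\}\{1+ts_1(x,y)\}.
\]
Where $\pi<\delta$, we have $r\le0$ and hence $s_0\ge s_1$, so the inequality
holds as soon as $1+ts\ge0$. Where $\pi\ge\delta$, it holds for small $t$ because
$s$ is bounded.

Put $g_1(\theta)=Tu(Y,\theta)$ and $g_0(\theta)=-(1-T)u(Y,\theta)$. By
\eqref{eq:id}, under $P_{t,s}$ the function $\Psi_k$ becomes $\Psi_k+t\Gamma_k$,
where $\Gamma_k(\theta)=P\{sHg_k(\theta)\}$ is bounded and continuous. For a large
constant $M$ and small $t$, the continuous map
$\theta\mapsto\theta-A_k\{\Psi_k(\theta)+t\Gamma_k(\theta)\}$ sends the closed
ball of radius $Mt$ about $\tau_k$ into itself. So a zero exists, by Brouwer's
theorem. By Assumption~\ref{as:reg}, every zero tends to $\tau_k$ as
$t\downarrow0$, and therefore equals $\tau_k-tA_k\Gamma_k(\tau_k)+o(t)$. The
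derivative of $\tau$ is thus $-P(sHR)$. This equals $P(\phi s)$ because
$E(Hs\mid X)=0$.

Finally, \eqref{eq:id} gives $E(\phi\mid X)=0$ where $q=0$, so that
$P\phi_\circ=P\phi=0$. Since $r=0$ there, $P(\phi s)=P(\phi_\circ s)$.

(b) Fix $\delta>0$. For functions $r$ that vanish where $q<\delta$, define
\[
\Pi r=r-T\,\frac{p(X)}{q(X)}\,E(H^2r\mid X),
\]
with $\Pi r=0$ where $q<\delta$. This linear operator is bounded in $L_2$ and in
$L_\infty$, and it does not change $r$ on $\{T=0\}$. Since $E(H^2T\mid X)=q/p$, we
have $E(H^2\Pi r\mid X)=0$. Any bounded $r$ that vanishes where $q<\delta$ is the
difference of two nonpositive such functions. Hence $\Pi r$ is the difference of
two members of $\calR$.

Now apply $\Pi$ to the truncations of $r_\delta=-(R-m)1\{q(X)\ge\delta\}$. The
results converge in $L_2$ to $\Pi r_\delta=r_\delta$. So $Hr_\delta-P(Hr_\delta)$
lies in the closed span, and it tends to $\phi_\circ$ as $\delta\downarrow0$.

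(c) Truncate $r_*1\{q(X)\ge\delta\}$ at $\pm l$, set it to zero on
$\{T=0,\ 0<\pi(X,Y)<1/l\}$, and call the result $r_l$. Since $r_*\le0$ on $\calD$,
we have $\Pi r_l\in\calR$. As $l\to\infty$, $\Pi r_l\to r_*1\{q(X)\ge\delta\}$ in
$L_2$. Letting $\delta\downarrow0$ shows that $s_*=Hr_*-P(Hr_*)$ lies in the
closure of $\calT$. By \eqref{eq:rstar}, $-P(\phi s_*)=\sigma_-^2>0$ and
$\|s_*\|\le\sigma_-$. It remains to normalize a member of $\calT$ close to $s_*$.
\end{proof}

\subsection*{S2\quad Proof of Theorem~\ref{th:bound}}

(a) We use the convolution theorem for cones \citep[Theorem~25.20]{vdV98}. If a
functional is differentiable relative to a convex tangent cone, then every limit
law of a regular estimator has $N(0,Pg^2)$ as a convolution factor, where $g$ is
the gradient in the closed linear span of the cone. By Lemma~\ref{lem:cone}(a)
and (b), $g=\phi_\circ$.

(b) Take $0<\sigma'<\sigma_-$ and $s$ as in Lemma~\ref{lem:cone}(c). Let
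$h=c/\sigma'$ and $P_n=P_{h/\sqrt n,s}$. Then $\tau(P_n)<\tau-cn^{-1/2}$ for large
$n$. Therefore the event $\{L_n\ge\tau-cn^{-1/2}\}$ has probability at most
$\alpha+o(1)$ under $P_n$. The log likelihood ratio of $P_n$ to $P$ is
$hn^{-1/2}\sum_is(O_i)-h^2/2+o_p(1)$. By the Neyman--Pearson lemma, the event has
probability at most $\Phi(h-z_\alpha)+o(1)$ under $P$. Let
$\sigma'\uparrow\sigma_-$. For upper limits, replace $e$ by $-e$. \qed

\subsection*{S3\quad Proof of Theorem~\ref{th:est}}

Put $n_1=n-n_0$, and write $1_{\wh N}$ for $1(X\in\wh N)$. Because
$\eta\le p\le1-\eta$, uniform integrability of $R^2$ implies that of
$WR(1,Y_1)^2$, $R(0,Y_0)^2$, $m^2$ and $\phi^2$.

\medskip\noindent\emph{Step 1: the discarded compliers.}
Attach independent uniform variables $U_i$ to the subjects. Let
$\xi_i=(S(X_i),U_i)$ if $T_i=1$, and $\xi_i=(-\infty,U_i)$ otherwise, and order
these pairs lexicographically. Given the pilot, the $\xi_i$ with $i>n_0$ are
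independent and have a common atomless law. Let $i_*$ index the largest of them,
and let $\cal G$ be generated by the pilot, $i_*$ and $\xi_{i_*}$. The set $\wh N$
is $\cal G$-measurable.

For a new subject, let $B$ be the event $\{\xi>\xi_{i_*}\}$, and let $\nu=P(B)$.
Then $\nu$ is distributed as the minimum of $n_1$ uniform variables, so
$E\nu=1/(n_1+1)$. Given $\cal G$, the subjects $i>n_0$ other than $i_*$ are
independent, with law $P(\cdot\mid B^c)$. Since $\{T=1,X\in\wh N\}\subset B$,
\begin{equation}\label{eq:miss}
P(q1_{\wh N})\le\nu/\eta=O_p(n^{-1}).
\end{equation}
By \eqref{eq:id} and the Cauchy--Schwarz inequality, for $g=g(T,Y)$,
\begin{equation}\label{eq:bias}
|P(Hg1_{\wh N})|\le(\nu/\eta)^{1/2}
\big(P[W1_{\wh N}\{g(1,Y_1)-g(0,Y_0)\}^2]\big)^{1/2}.
\end{equation}
Here $P$ also integrates over the unobserved variables of the new subject.

\medskip\noindent\emph{Step 2: replacing $\wh\phi$ by $\phi$.}
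Consider the subjects $i>n_0$ in one half of the sample. Condition on the pilot
and on the other half. This fixes $S$ and $\Delta=\wh\phi-\phi$. The functions
$\Delta\,1\{S(X)>t\}$, $t\in[-\infty,\infty)$, form a VC-subgraph class with
bounded index and envelope $|\Delta|$. For such a class, the expected supremum of
the empirical process is at most a universal constant times the $L_2$-norm of the
envelope \citep[Theorems~2.6.7 and~2.14.1]{vdVW96}. This norm is
$\|\Delta\|=o_p(1)$.

It remains to bound the centering at the selected threshold. The term in
$\wh m-m$ has mean zero given $X$. Thus \eqref{eq:bias} gives
\[
n^{1/2}|P(\Delta1_{\wh N})|\le2\eta^{-1}(n\nu)^{1/2}\|\wh R-R\|=o_p(1).
\]
Hence $n^{-1/2}\sum_{i>n_0}1(X_i\in\wh N)\{\wh\phi_i-\phi(O_i)\}=o_p(1)$. Next,
$n^{-1/2}\sum_{i\le n_0}\phi(O_i)=o_p(1)$ because $n_0/n\to0$, and
$\max_i|\phi(O_i)|=o_p(n^{1/2})$ by uniform integrability. With
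$f=\phi(1-1_{\wh N})$, we conclude that
\begin{equation}\label{eq:lin}
n^{1/2}(\wh\tau_\circ-\tau)=n^{-1/2}\sum_{i>n_0,\,i\ne i_*}f(O_i)+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 3: part (a).}
We have $Pf=-P(\phi1_{\wh N})=P(HR1_{\wh N})$. For $g=R$, the second factor in
\eqref{eq:bias} is $o_p(1)$, by \eqref{eq:miss} and uniform integrability. So
$Pf=o_p(n^{-1/2})$. Likewise,
\begin{equation}\label{eq:B}
P(|\phi|1_B)\le\nu^{1/2}\{P(\phi^21_B)\}^{1/2}=o_p(n^{-1/2}).
\end{equation}
Given $\cal G$, the summands in \eqref{eq:lin} are therefore independent and
identically distributed, with mean $o_p(n^{-1/2})$ and variance $Pf^2+o_p(1)$.
Moreover,
\[
\sigma^2\ge Pf^2\ge P(T\phi^2)-P(\phi^21_B)\ge v-o_p(1).
\]
Since $|f|\le|\phi|$, Lindeberg's condition and the weak law for $f^2$ hold
conditionally, in probability. Markov's inequality in each half gives
$n^{-1}\sum_i\{\wh\phi_i-\phi(O_i)\}^2=o_p(1)$. It follows that
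$\wh\sigma_\circ^2=Pf^2+o_p(1)$, and that the studentized estimator is
asymptotically standard normal. Finally, the left side of \eqref{eq:dom} equals
$E\{2\Phi(c/\|f\|)-1\}+o(1)$, which is at least $2\Phi(c/\sigma)-1-o(1)$. This
proves \eqref{eq:dom}.

\medskip\noindent\emph{Step 4: part (b).}
Let $K$ be the support of $X$ given $W=1$. The metric $\varrho$ induces the usual
topology and is totally bounded. For each $\delta>0$, cover $K$ by finitely many
open $\delta$-balls with centers in $K$. With probability tending to one, each
ball contains a treated subject of the pilot. Hence
$h_n\equiv\sup_{x\in K}S(x)=o_p(1)$.

All treated subjects lie in $K$ almost surely. So, when the pilot has a treated
subject, $S(x)\ge\varrho(x,K)$ and the threshold in \eqref{eq:N} is at most $h_n$.
Thus $\wh N\supset\{x:\varrho(x,K)>h_n\}$. As $K$ is closed,
$P(X\in K^c\setminus\wh N)=o_p(1)$. In the other direction, for every $\delta>0$,
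\[
P\{X\in\wh N,\ q(X)>0\}\le P\{0<q(X)<\delta\}+P(q1_{\wh N})/\delta ,
\]
so the left side is $o_p(1)$ by \eqref{eq:miss}.

Under (C1), the sets $K$ and $\{q>0\}$ agree up to a null set. Therefore
$\|f-\phi_\circ\|=o_p(1)$, and $\wh\sigma_\circ\to\sigma_\circ$. Since
$P\phi_\circ=0$ and $|f-\phi_\circ|\le|\phi|$, Step~3 and \eqref{eq:B} show that
$f-\phi_\circ$ has conditional mean $o_p(n^{-1/2})$ and conditional variance
$o_p(1)$. Chebyshev's inequality allows us to replace $f$ by $\phi_\circ$ in
\eqref{eq:lin}. Restoring the negligible terms with $i\le n_0$ or $i=i_*$ gives
\eqref{eq:eff}. Regularity follows from Lemma~\ref{lem:cone}(a) and Le~Cam's third
lemma. \qed

\subsection*{S4\quad Proofs of Theorem~\ref{th:ci} and Corollary~\ref{cor:dom}}

\begin{lemma}\label{lem:dict}
At a fixed law satisfying Assumptions~\ref{as:rct} and~\ref{as:reg} and (C2),
\[
\inf\{\|\phi-\psi_j\|:P\psi_j=0\}
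=\lim_{\delta\downarrow0}\,\inf\{\|\phi-\psi_j\|:P\psi_j\le\delta\}=\sigma_- .
\]
\end{lemma}

\begin{proof}
The first expression is at least the second. Take $\sigma'<\sigma_-$ and $s$ as in
Lemma~\ref{lem:cone}(c), and choose $t>0$ such that $P_{t,s}$ is in the model.
Applying \eqref{eq:psi} to this law gives $P\psi_j+tP(s\psi_j)\ge0$ for all $j$.
Hence
\[
\|\phi-\psi_j\|\ge-P\{s(\phi-\psi_j)\}\ge\sigma'-P\psi_j/t,
\]
and the second expression is at least $\sigma_-$.

It remains to bound the first expression from above. Let $G$ be the open
complement of the support of $(X,Y_0)$ given $W=1$. By (C2), $G=\{\pi=0\}$ up to a
null set. Let $a^M$ be $m-a_*$ truncated at $\pm M$ where $q>0$, and let $a^M=M$
where $q=0$. Put
\[
b^M(x,y)=\max\{R(0,y)-m(x)+a^M(x),\,0\}\,1\{(x,y)\in G\}.
\]
Then $\phi-\psi_{a^M,b^M}=-H\ell_-(R-m+a^M)$. Its second moment given $X$ tends to
the conditional infimum as $M\to\infty$. It is also at most $E(\phi^2\mid X)$, by
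convexity where $q>0$ and by monotonicity where $q=0$. Dominated convergence
yields $\|\phi-\psi_{a^M,b^M}\|\to\sigma_-$.

Now $a^M$ is an $L_2$ limit of step functions. Under the law of $(X,Y_0)$, $b^M$
is an $L_2$ limit of nonnegative continuous functions with compact support in $G$,
and hence of nonnegative step functions that vanish off $G$. Each resulting pair
has $P\psi_j=0$. The map $(a,b)\mapsto\psi_{a,b}$ is continuous in $L_2$, so the
claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ci}]
(a) Given the pilot, $\psi$ is fixed and $|\psi|\le2\eta^{-1}\log n$. Let
$\omega^2$ be the variance of $\phi-\psi$ under $P$. On $\{T=1\}$, $\psi$ is a
function of $X$, so $\omega^2\ge E\,\var(\phi-\psi\mid X,Z,T)\ge v$. By
Assumption~\ref{as:fit}(iii) and $n_0/n\to0$,
\[
n^{1/2}(\wh\tau-\tau-\bar\psi+P\psi)
=\frac{n^{1/2}}{n_1}\sum_{i>n_0}\{\phi(O_i)-\psi(O_i)+P\psi\}+o_p(1).
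\]
Lindeberg's condition holds, because $\phi^2$ is uniformly integrable and
$\sup|\psi|=o(n^{1/2})$. The weak law for $\phi^2$, Chebyshev's inequality for the
moments involving $\psi$, and Assumption~\ref{as:fit}(ii) give
$\wh\omega/\omega\to1$ in probability. Therefore
\begin{equation}\label{eq:power}
\pr\{n^{1/2}(\tau-\wh L)\le c\}
=E\,\Phi\Big(\frac{c-n^{1/2}P\psi}{\omega}-z_\alpha\Big)+o(1).
\end{equation}
Taking $c=0$ and using $P\psi\ge0$ proves coverage.

Along a local path $P_n$ at a fixed $P$, the $o_p(1)$ statements under $P$ persist
by contiguity. Also, $P_n\phi=\tau(P_n)-\tau(P)+o(n^{-1/2})$ by
Lemma~\ref{lem:cone}(a). The same proof then applies with $\phi-P_n\phi$ in place
of $\phi$.

(b) By Chebyshev's inequality and a union bound, the pilot means of $\psi_j$,
$\psi_j^2$ and $\phi\psi_j$ are within $O_p\{n_0^{-1/2}(\log n_0)^{5/2}\}$ of
their expectations, simultaneously for $j\le\log n_0$. Since the law is fixed,
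Assumption~\ref{as:fit}(ii) applies to the pilot. Hence
\[
\max_{j\le\log n_0}\big|Q_j-\|\phi-\psi_j\|\big|=o_p(1).
\]
With probability tending to one, every $j\in\calJ$ has $P\psi_j\le2n_0^{-1/4}$.
Also, for each fixed $j$, with probability tending to one, $j\in\calJ$ if and only
if $P\psi_j=0$. Lemma~\ref{lem:dict} now gives $\min_{j\in\calJ}Q_j\to\sigma_-$ in
probability.

Since $\sigma_->0$, there is a fixed $j_0$ with $P\psi_{j_0}=0$ and
$\|\phi-\psi_{j_0}\|<(1+\epsilon)\sigma_-$. By \eqref{eq:select},
$\wh\jmath\le j_0$ with probability tending to one. There are finitely many such
indices, so $P\psi=0$ with probability tending to one. Furthermore,
$Q_{\wh\jmath}\le Q_1$: either $\wh\jmath=1$, or the index $1\in\calJ$ fails the
inequality in \eqref{eq:select}. Thus
$\omega=Q_{\wh\jmath}+o_p(1)\le\bar\sigma+o_p(1)$. Substituting in
\eqref{eq:power} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dom}]
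Condition on the pilot. If the pilot variance of $\psi$ is below $1/\log n_0$,
then $\check\tau=\wh\tau$, and we set $\gamma=\mu=0$. The above bound on the pilot
means of $\psi_j$ and $\psi_j^2$ holds under every law. So in the remaining case
we may assume that $\var(\psi)\ge1/(2\log n_0)$. Put
\[
\gamma=\cov(\phi,\psi)/\var(\psi)^{1/2},\qquad
\mu=n^{1/2}P\psi/\var(\psi)^{1/2}\ge0 .
\]
The standardized $\psi$ is bounded by a power of $\log n$. As in the preceding
proof, the bivariate central limit theorem applies, and
$\wh\beta\,\var(\psi)^{1/2}=\gamma+o_p(1)$. The conditional law of
$n^{1/2}(\check\tau-\tau)$ is therefore asymptotically that of
\[
(\sigma^2-\gamma^2)^{1/2}G_1+\gamma G_2-\gamma\min(G_2+\mu,0)
=(\sigma^2-\gamma^2)^{1/2}G_1+\gamma\max(G_2,-\mu),
\]
where $G_1$ and $G_2$ are independent standard normal variables. Here
$\sigma^2-\gamma^2\ge v$, so these laws have uniformly bounded densities.

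We have $|\max(G_2,-\mu)|\le|G_2|$. The probability that a normal variable of
fixed variance lies in $[-c,c]$ decreases in the absolute value of its mean.
Conditioning on $G_2$ thus gives \eqref{eq:dom} for $\check\tau$.

At a fixed law satisfying (C2), with probability tending to one,
$\wh\jmath\le j_0$ and $\mu=0$, and the variance cutoff acts only if $\psi=0$
almost surely. The displayed variable then has second moment
$\sigma^2-\gamma^2/2$. Since
$\sigma^2-\gamma^2\le\omega^2\le\bar\sigma^2+o_p(1)$, the result follows.
\end{proof}

\subsection*{S5\quad Proof of Proposition~\ref{pro:limits}}

(a) We draw the law at random on many scales, in the manner of \cite{RB90}. Put
$n_j=4^j$ and $w_j=2^{-j}/100$. At stage $j\ge1$, divide $(1/2,1]$ into $n_j^3$
equal cells, mark each cell with probability $w_j$, and draw a fair sign
$\zeta_j$. All these choices are independent.

Let $C$ be the union of $[0,1/2]$ and all marked cells, and let $W=1(X\in C)$. Put
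$y(x)=\zeta_j$ if $x$ is marked at stage $j$ and at no other stage, and $y(x)=0$
otherwise. Compliers have $Y_0=y(X)$. The outcome $Y_1$ of a complier and the
outcome $Y_0$ of a nevertaker are fair signs. With $\rho=|C|\ge1/2$,
\[
\tau=-\rho^{-1}\int_Cy(x)\,dx,\qquad
\phi_\circ=\rho^{-1}1(X\in C)\{2ZY-y(X)-\tau\}.
\]

Suppose that an estimator $\tau_n^*$ satisfies \eqref{eq:eff} at every such law.
By dominated convergence, it does so under the joint distribution of the law and
the data. Take $n=n_j$, and let ${\cal F}_j$ be generated by the stages other than
$j$. Let $\phi_\circ^{(j)}$ be the function $\phi_\circ$ of the law with stage $j$
deleted. It has mean zero under the actual law, and
$\|\phi_\circ-\phi_\circ^{(j)}\|=o_p(1)$. Thus
$\tau_n^*-n^{-1}\sum_i\phi_\circ^{(j)}(O_i)=\tau+o_p(n^{-1/2})$.

Given ${\cal F}_j$ and $\zeta_j$, both $\rho$ and $\int_Cy$ have variance at most
$n^{-3}$. Let $\lambda_j$ be the length of the part of $(1/2,1]$ that no other
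stage marks. Taking conditional means gives
\[
\tau=\bar\tau_j-\zeta_jw_j\lambda_j/\bar\rho_j+o_p(n^{-1/2}),
\]
where $\bar\tau_j$ and $\bar\rho_j\in[1/2,1]$ are ${\cal F}_j$-measurable. By
Markov's inequality, $\pr(\lambda_j\ge1/4)\ge0.98$. Since $w_j=n^{-1/2}/100$, the
sign $\zeta_j$ can be recovered from the data and ${\cal F}_j$ with probability at
least $0.98-o(1)$.

On the other hand, with probability at least $1-1/n$, no two subjects share a cell
of stage $j$. On this event the observations are independent given ${\cal F}_j$,
$\zeta_j$, the covariates and the assignments. The only laws that depend on
$\zeta_j$ are those of controls in the part of $(1/2,1]$ that no other stage
marks. Their outcomes are signs with mean $\zeta_jw_j$. The Kullback--Leibler
divergence between the two values of $\zeta_j$ is therefore at most
$3nw_j^2=3\times10^{-4}$. By Pinsker's inequality, no rule recovers $\zeta_j$ with
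probability above $0.51+o(1)$. This is a contradiction.

\medskip
(b) Take no covariates and $\pr(W=1)=1/2$. Nevertakers have
$Y_0=y_l\equiv-1-2^{-l}$ with probability $2^{-l}$, for $l\ge1$. Compliers have a
Bernoulli outcome $Y_1$ with mean in $[1/4,3/4]$. Their outcome $Y_0$ takes values
in $\{0,y_1,y_2,\dots\}$, with mass at least $0.9$ at zero. All these atoms are
isolated, so every such law satisfies (C2). Suppose that $L_n$ is valid and attains
the bound at all of them.

Fix such a law $P$ at which the two inequality restrictions are strict and the
compliers charge finitely many points. Put $\phi_-=-Hr_*$ and
$b_*(y)=\max\{R(0,y)-a_*,0\}1\{\pi(y)=0\}$. By \eqref{eq:id}, for any law $P'$ of
the family,
\begin{equation}\label{eq:shift}
\tau(P')-\tau(P)=P'\phi=P'\phi_-+E_{P'}\{Wb_*(Y_0)\}.
\end{equation}
In particular, $P\phi_-=0$. Since $Pr_*=0$ and $r_*\le R-a_*$, we have
$a_*\le PR\le\tau_0+3/2$. Also, $R(0,y_l)\ge2\tau_0+2$ and $\tau_0\ge-0.15$. Hence
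$b_*(y_l)>1/4$ whenever $\pi(y_l)=0$.

At $P$, the function $r_*$ itself lies in $\calR$, so
$s=-\phi_-/\sigma_-\in\calT$. Let
\[
F_n=\{n^{1/2}(\tau(P)-L_n)\le z_\alpha\sigma_-\},\qquad
G_n=n^{-1/2}\sum_i\phi_-(O_i)/\sigma_- .
\]
Let $(G,I)$ be a subsequential limit in law of $(G_n,1_{F_n})$ under $P$.
Attainment gives $EI=1/2$. Validity along $P_{h/\sqrt n,s}$ and Le~Cam's third
lemma give $E\{I\exp(-hG-h^2/2)\}\le\alpha$ for all $h>z_\alpha$, and hence for
$h=z_\alpha$. Among indicators with mean $1/2$, the unique minimizer of this
expectation at $h=z_\alpha$ is $1(G>0)$, and the minimum is $\alpha$. Therefore
$1_{F_n}-1(G_n>0)\to0$ in probability under $P$.

Now choose $l$ with $\pi(y_l)=0$, and fix $M>0$. Form $P_n$ by moving mass
$8Mn^{-1/2}$ of the compliers' law of $Y_0$ from $0$ to $y_l$, and changing the
mean of $Y_1$ by $O(n^{-1/2})$ so that $P_n\phi_-=0$. The density of $P_n$ with
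respect to $P$ is $1+O(n^{-1/2})$ uniformly. So the sequence is contiguous to $P$,
and $G_n$ remains asymptotically standard normal. It follows that
$\pr(F_n)\to1/2$ under $P_n$. By \eqref{eq:shift},
$n^{1/2}\{\tau(P_n)-\tau(P)\}>M$. Thus, for all large $n$,
\[
\pr[n^{1/2}\{\tau(P_n)-L_n\}>M]>0.4\quad\text{under }P_n .
\]

Start from the law in which compliers have $Y_0=0$ and $Y_1$ has mean $1/2$. Apply
this construction repeatedly, with $M=j$ and a sample size $n_j$ at step $j$.
Choose $n_j$ increasing so fast that the laws remain strictly within the
restrictions, and that step $j$ changes the law by at most $2^{-j}/(10n_{j-1})$ in
total variation and changes $\tau$ by at most $2^{-j}n_{j-1}^{-1/2}$. The laws
converge to a member of the family. Under it,
\[
\pr\{n_j^{1/2}(\tau-L_{n_j})>j-1\}\ge0.3\qquad\text{for every }j.
\]
This contradicts attainment at that law, because $\Phi(c/\sigma_--z_\alpha)\to1$
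as $c\to\infty$. \qed

\begin{thebibliography}{99}
\bibitem[Abadie et~al.(2024)]{AGS24}
Abadie, A., Gu, J. and Shen, S. (2024). Instrumental variable estimation with
first-stage heterogeneity. \emph{Journal of Econometrics}, 240.

\bibitem[Andrews and Soares(2010)]{AS10}
Andrews, D. W. K. and Soares, G. (2010). Inference for parameters defined by
moment inequalities using generalized moment selection. \emph{Econometrica}, 78,
119--157.

\bibitem[Balke and Pearl(1997)]{BP97}
Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with
imperfect compliance. \emph{Journal of the American Statistical Association}, 92,
1171--1176.

\bibitem[Chen and Cui(2026)]{CC26}
Chen, S. and Cui, Y. (2026). Efficient learning using U-statistics with a valid
instrumental variable. arXiv:2612.01415.

\bibitem[Cheng et~al.(2009)]{CSTT09}
Cheng, J., Small, D. S., Tan, Z. and Ten Have, T. R. (2009). Efficient
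nonparametric estimation of causal effects in randomized trials with
noncompliance. \emph{Biometrika}, 96, 19--36.

\bibitem[Coussens and Spiess(2021)]{CS21}
Coussens, S. and Spiess, J. (2021). Improving inference from simple instruments
through compliance estimation. arXiv:2108.03726.

\bibitem[Devroye and Wise(1980)]{DW80}
Devroye, L. and Wise, G. L. (1980). Detection of abnormal behavior via
nonparametric estimation of the support. \emph{SIAM Journal on Applied
Mathematics}, 38, 480--488.

\bibitem[Fr\"olich(2007)]{F07}
Fr\"olich, M. (2007). Nonparametric IV estimation of local average treatment
effects with covariates. \emph{Journal of Econometrics}, 139, 35--75.

\bibitem[Hazard and L\"owe(2023)]{HL23}
Hazard, Y. and L\"owe, S. (2023). Improving LATE estimation in experiments with
imperfect compliance. Working paper.

\bibitem[Hong and Nekipelov(2010)]{HN10}
Hong, H. and Nekipelov, D. (2010). Semiparametric efficiency in nonlinear LATE
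models. \emph{Quantitative Economics}, 1, 279--304.

\bibitem[Imbens and Angrist(1994)]{IA94}
Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local
average treatment effects. \emph{Econometrica}, 62, 467--475.

\bibitem[Imbens and Rubin(1997)]{IR97}
Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for
compliers in instrumental variables models. \emph{Review of Economic Studies}, 64,
555--574.

\bibitem[Ketz and McCloskey(2025)]{KM25}
Ketz, P. and McCloskey, A. (2025). Short and simple confidence intervals when the
directions of some effects are known. \emph{Review of Economics and Statistics},
107.

\bibitem[Kitagawa(2015)]{K15}
Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica}, 83,
2043--2063.

\bibitem[Moon and Schorfheide(2009)]{MS09}
Moon, H. R. and Schorfheide, F. (2009). Estimation with overidentifying inequality
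moment conditions. \emph{Journal of Econometrics}, 153, 136--154.

\bibitem[Pfanzagl and Wefelmeyer(1982)]{PW82}
Pfanzagl, J. and Wefelmeyer, W. (1982). \emph{Contributions to a General
Asymptotic Statistical Theory}. Springer.

\bibitem[Rieder(2000)]{R00}
Rieder, H. (2000). One-sided confidence about functionals over tangent cones.
Preprint.

\bibitem[Ritov and Bickel(1990)]{RB90}
Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and
semiparametric models. \emph{Annals of Statistics}, 18, 925--938.

\bibitem[Su et~al.(2023)]{SMDW23}
Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). A decorrelation method for
general regression adjustment in randomized experiments. arXiv:2311.10076.

\bibitem[Tang et~al.(2025)]{TMZ25}
Tang, Y., Ma, Y. and Zhao, J. (2025). Complier general causal effect in randomized
controlled trials with one-sided noncompliance. arXiv:2510.14142.

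\bibitem[van~der Vaart(1998)]{vdV98}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem[van~der Vaart and Wellner(1996)]{vdVW96}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.

\bibitem[Wager et~al.(2016)]{WDTT16}
Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional
regression adjustments in randomized experiments. \emph{Proceedings of the
National Academy of Sciences}, 113, 12673--12678.

\bibitem[Wilks(1941)]{W41}
Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits.
\emph{Annals of Mathematical Statistics}, 12, 91--96.
\end{thebibliography}
\end{document}
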